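\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{remarks}[theorem]{Remarks}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{center}
{\LARGE\bf The least abscissa of convergence for infinite convolutions of Laplace densities}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\hrule
\bigskip

\noindent{\bf Abstract.}
Consider an infinite convolution of Laplace densities with distinct parameters $a_n$. Let $n(r)$ count the parameters up to $r$, and let $\alpha$ and $\beta$ be the lower and upper limits of $n(r)/(r\log r)$. We prove that the Dirichlet series obtained by inverting the characteristic function by residues diverges everywhere if $\beta=\infty$. Otherwise its abscissa of convergence is at least
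$\pi\big(\sqrt{\beta^2-\alpha^2}+\alpha\arcsin(\alpha/\beta)\big)$,
and this value is attained for every $\alpha\le\beta$. The bound persists if the terms are grouped in brackets of $o(a_n)$ terms. We also treat even quotients of entire functions and the L\'evy area of fractional Brownian motion with $1/4<H<1/2$.

\bigskip
\noindent\hrule

\section{Introduction}

The density of a sum of independent Laplace variables can often be read off from the poles of its moment generating function. Let $0<a_1<a_2<\cdots$ satisfy $\sum a_n^{-2}<\infty$, and put
\begin{equation}\label{even}
g(z)=\prod_{n=1}^\infty\Big(1-\frac{z^2}{a_n^2}\Big).
\end{equation}
The convolution of the densities $\frac12a_ne^{-a_n|x|}$ has characteristic function $1/g(it)$, and a formal inversion by residues gives its density as
\begin{equation}\label{series}
f(x)=-\sum_{n=1}^\infty\frac{e^{-a_n|x|}}{g'(a_n)}.
\end{equation}
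Two examples show what can happen. For the L\'evy area \cite{Levy} we have $g(z)=\cos z$, and
$$f(x)=\sum_{n=1}^\infty(-1)^{n+1}e^{-(n-1/2)\pi|x|},\qquad x\ne0.$$
Now take $a_n=n/\log n$ for large $n$. The function $g$ again has order $1$ and regularly spaced zeros. Nevertheless, we will see that \eqref{series} converges for $|x|>\pi^2/2$ and diverges for $|x|<\pi^2/2$.

Such expansions belong to the theory of P\'olya frequency functions (Schoenberg \cite{Sch}, Hirschman and Widder \cite{HW}). Ferreiro-Castilla and Utzet \cite{FU} studied them for quotients $h(it)/g(it)$ of entire functions of order less than $1$, and for $1/g(it)$ when $n/a_n$ has a finite positive limit. They asked for an extension to even functions of order in $[1,2)$, which is the range needed to cover more of the second Wiener chaos.

The abscissa of convergence of \eqref{series} is
\begin{equation}\label{sigma}
\sigma=\limsup_{n\to\infty}\frac1{a_n}\log\frac1{|g'(a_n)|},
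\end{equation}
that is, the index of condensation of V. Bernstein \cite{Ber}. This index is usually studied when $n/a_n$ is bounded; see Sherstyukov \cite{She} for its relation to the existence of a density of the zeros. It is also classical that small residues of $1/g$ restrict the growth of $g$. By a theorem of Krein, $g$ has exponential type if $1/g$ is a sum of simple fractions with real poles and summable residues. For extensions, including those of Matsaev and Ostrovskii, see \cite[Section 26.4]{Levin}, \cite[Section VI.2]{GO} and \cite{BS}. These theorems lead one to expect a barrier at order $1$.

Here we locate the barrier exactly. Let $n(r)$ be the number of $a_n\le r$, and define the lower and upper densities
\begin{equation}\label{dens}
\alpha=\liminf_{r\to\infty}\frac{n(r)}{r\log r},\qquad
\beta=\limsup_{r\to\infty}\frac{n(r)}{r\log r}.
\end{equation}
If $\beta=\infty$, and in particular if $g$ has order greater than $1$, then \eqref{series} diverges at every point. If $\beta<\infty$, we prove that
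\begin{equation}\label{Phi}
\sigma\ \ge\ \Phi(\alpha,\beta):=\pi\Big(\sqrt{\beta^2-\alpha^2}+\alpha\arcsin\frac\alpha\beta\Big),
\end{equation}
where $\Phi(0,0)=0$ (Theorem \ref{lower}). For every $0\le\alpha\le\beta<\infty$ we construct a sequence for which equality holds (Theorem \ref{extremal}). Thus the least abscissa is $\pi^2\beta/2$ when the two densities agree, while irregular sequences reduce it to $\pi\beta$ and no further. Convergence at all $x\ne0$ forces $n(r)=o(r\log r)$, and this estimate cannot be improved.

The lower bound requires no separation or regularity of the zeros. It remains true if the terms are grouped in brackets of $o(a_n)$ terms, and it can fail for brackets of about $\varepsilon a_n$ terms. It has a version for non-symmetric zeros that are unbounded in both directions. Extremal problems with prescribed lower and upper densities have a long history for the indicator of an entire function (see Kondratyuk \cite{Kon}), but we have found neither \eqref{Phi} nor its extremal sequences in the literature.

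For the even quotients $\varphi(t)=h(it)/g(it)$ of \cite{FU}, the obstruction lies in the decay of $\varphi$. If the ungrouped series of residues converges at some $x\ge0$, we show that
$$\varphi(t)\ge\exp\Big(-\frac{2x}{\pi}\,t\log t-Ct\Big),\qquad t\ge2,$$
and the constant $2/\pi$ is best possible.

The paper ends with three examples. The last is the L\'evy area of fractional Brownian motion with Hurst parameter $1/4<H<1/2$. Its law is an infinite convolution of Laplace laws, but on no half-line is its density the sum of an absolutely convergent series of decaying real exponentials. So L\'evy's expansion has no counterpart for these values of $H$.

\section{Inversion by residues}

We work with a class slightly larger than \eqref{even}. Let $Z\subset\R\setminus\{0\}$ be a set, unbounded above and below, such that $\Sigma:=\sum_{a\in Z}a^{-2}<\infty$. For $d\in\R$ put
\begin{equation}\label{general}
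g(z)=e^{dz}\prod_{a\in Z}\Big(1-\frac za\Big)e^{z/a}.
\end{equation}
Then $1/g(it)$ is the characteristic function of $-d+\sum_a(E_a-1)/a$, where the $E_a$ are independent standard exponential variables. This variable has mean $-d$, variance $\Sigma$ and a continuous density $f$. The density is log-concave, since log-concave laws are closed under convolutions and weak limits.

We write $a_1<a_2<\cdots$ for the positive elements of $Z$ and
$n(r)=\frac12\#\{a\in Z:|a|\le r\}$, and we define $\sigma,\alpha,\beta$ by \eqref{sigma} and \eqref{dens}. The \emph{right series} is the one with partial sums
$$S_N(x)=-\sum_{n=1}^N\frac{e^{-a_nx}}{g'(a_n)}.$$
The \emph{left series} is $\sum_{a<0}e^{-ax}/g'(a)$, ordered by $|a|$. It is the right series of $g(-z)$ at the point $-x$. We call \eqref{even} the \emph{symmetric case}. The letter $C$ denotes a positive constant that may change from line to line.

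The first lemma estimates the remainder by the usual exponential tilting of the saddle point method (Daniels \cite{Dan}).

\begin{lemma}\label{remainder}
Let $N\ge1$ and $x\in\R$.
\begin{enumerate}[(a)]
\item For every $R\in(a_N,a_{N+1})$,
$$0\le(-1)^N\big(f(x)-S_N(x)\big)\le\frac{R\,e^{-xR}}{|g(R)|}.$$
\item There is a unique $R\in(a_N,a_{N+1})$ such that $g'(R)/g(R)=-x$. At this point,
$$|f(x)-S_N(x)|\ge\frac{e^{-xR}}{\sqrt{2\pi e}\;s(R)\,|g(R)|},
\qquad\text{where }\ s(R)^2=\sum_{a\in Z}\frac1{(a-R)^2}.$$
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z=u+it$ with $0\le u\le R$. Use $|1-z/a_n|\ge|t|/a_n$ for $n\le N+1$, and $|1-z/a|\ge|1-u/a|$ for the other zeros. This gives $1/g(z)=O(t^{-2})$ as $|t|\to\infty$, uniformly in $u$. We may therefore move the line of integration in the inversion formula from $\Re z=0$ to $\Re z=R$, and we get
$$f(x)-S_N(x)=\frac{e^{-xR}}{g(R)}\,f_R(x),\qquad
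f_R(x):=\frac1{2\pi}\int_\R e^{-itx}\frac{g(R)}{g(R+it)}\,dt.$$
The function $g(R+z)/g(R)$ has the form \eqref{general}, with zeros $Z-R$ and with $g'(R)/g(R)$ in place of $d$. So $f_R$ is a log-concave density with mean $-g'(R)/g(R)$ and variance $s(R)^2$. One of its convolution factors is bounded by $R-a_1$, hence $f_R\le R$. Since $g(R)$ has sign $(-1)^N$, (a) follows.

On $(a_N,a_{N+1})$ the function $g'/g$ decreases strictly from $+\infty$ to $-\infty$, which gives the point $R$ in (b). There $f_R$ has mean $x$. By Jensen's inequality, and because the normal law has the largest entropy for a given variance,
$$\log f_R(x)\ge\int_\R f_R\log f_R\ge-\log\big(\sqrt{2\pi e}\,s(R)\big).\qedhere$$
\end{proof}

By (a), $f(x)$ lies between any two consecutive partial sums. Hence the right series converges to $f(x)$ as soon as its terms tend to zero. It does so absolutely for $x>\sigma$, because $\sum e^{-\varepsilon a_n}<\infty$ for every $\varepsilon>0$. For $x<\sigma$ its terms are unbounded.

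\begin{remark}
It is well known that close pairs of zeros can make $\sigma$ infinite. In \eqref{even} take $a_{2k-1}=k$ and $a_{2k}=k+e^{-k^2}$. Then $n/a_n\to2$ and $g''$ has exponential type. Rolle's theorem gives $|g'(k)|\le e^{Ck-k^2}$, so $\sigma=\infty$. Consequently \cite[Lemma 3.4 and Theorem 4.4]{FU} need either a separation hypothesis or a grouping of the terms; the contour argument given there concerns a subsequence of partial sums. We do not use those statements, but this example is our reason for allowing brackets.
\end{remark}

A \emph{bracketing} is a sequence of positive integers $N_1<N_2<\cdots$. We call it \emph{short} if
$$N_{k+1}-N_k=o(a_{N_k}).$$
The trivial bracketing $N_k=k$ is short. We say that the right series is \emph{bounded in short brackets} at $x$ if $\sup_k|S_{N_k}(x)|<\infty$ for some short bracketing, and likewise for the left series. Convergence at $x$, with short brackets or without brackets, implies this property.

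\section{Fundamental lemmas}

The lower bound rests on two lemmas. The first turns a bound on the partial sums at one point into a lower bound for $|g|$ on the real axis. The second turns that into an upper bound for the number of zeros.

\begin{lemma}\label{axis}
Let $\{N_k\}$ be a bracketing and let $x\in\R$ be such that $\sup_k|S_{N_k}(x)|<\infty$. Put
$$\Lambda(t)=\max\{0,\,-\log|g(t)|-xt\},\qquad
M(T)=\max\{N_{k+1}-N_k:\ a_{N_k}<T\},$$
with $\max\emptyset=0$. Then
$$\Big(\frac1T\int_0^T\Lambda(t)^3\,dt\Big)^{1/3}\le C\big(M(T)+\log T\big),\qquad T\ge2.$$
\end{lemma}

\begin{proof}
Let $R_k$ be the point of Lemma \ref{remainder}(b) for $N=N_k$. Since $\Lambda^3$ is locally integrable, we may discard finitely many $N_k$, assume $R_1\ge1$, and estimate only the integral from $R_1$ to $T$.

{\bf 1.} We first bound $|g|$ at $R=R_k$. Write $\delta_-=R-a_{N_k}$ and $\delta_+=a_{N_k+1}-R$. The equation defining $R$ is
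$$x+d+\sum_{a\in Z}\frac{R}{a(R-a)}=0.$$
The terms with $0<a<R$ are positive; call their sum $P$. The others are negative; call their sum $-Q$. Then $|P-Q|=|x+d|$ and
$$\frac1{\delta_-}\le P\le\frac{\Sigma R^2}{\delta_-},\qquad
\frac1{\delta_+}-1\le Q\le\Sigma R\Big(1+\frac R{\delta_+}\Big).$$
The lower bounds come from the two zeros adjacent to $R$. It follows that each of the numbers $1+1/\delta_\pm$ is at most $CR^2$ times the other. Also, $|a|/|a-R|\le1+R/\min(\delta_-,\delta_+)$ for all $a\in Z$. Hence $s(R)\le CR^3(1+1/\delta_\pm)$ for either choice of sign, and Lemma \ref{remainder}(b) gives
\begin{equation}\label{cuts}
\log|g(R)|+xR\ge-\log(CR^3)-\log(1+1/\delta_\pm)
\end{equation}
for either sign, with $C\ge1$ independent of $k$.

{\bf 2.} Next we interpolate between $R=R_k$ and $R'=R_{k+1}$. Let $z_1<\dots<z_L$ be the zeros between them, so that $L=N_{k+1}-N_k$. The function
$$w(t)=\log|g(t)|+xt-\sum_{j=1}^L\log|t-z_j|$$
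is concave on $[R,R']$. Let $\epsilon_j=1$ for $j\in\{1,L\}$ and $\epsilon_j=0$ otherwise. Use \eqref{cuts} at $R$ with $\delta_+=z_1-R$, and at $R'$ with $\delta_-=R'-z_L$. We obtain
\begin{align*}
w(R)&\ge-\log(CR^3)-\sum_j\log(\epsilon_j+z_j-R),\\
w(R')&\ge-\log(CR'^3)-\sum_j\log(\epsilon_j+R'-z_j).
\end{align*}
Let $t=\lambda R+(1-\lambda)R'$ with $0<\lambda<1$, and put $y=t-R$ and $v_j=z_j-R$. Then
$\lambda(z_j-R)+(1-\lambda)(R'-z_j)\le v_j+y$.
By the concavity of $w$ and of the logarithm,
$$w(t)\ge-\log(Ct^3)-\sum_j\log(\epsilon_j+v_j+y).$$
Therefore
\begin{equation}\label{pointwise}
\Lambda(t)\le\log(Ct^3)+2\log\Big(1+\frac1y\Big)+\sum_{j=1}^L\log\frac{y+v_j}{|y-v_j|}.
\end{equation}

{\bf 3.} We integrate over $[R_1,T]$ the cubes of the three terms in \eqref{pointwise}. The first gives at most $CT\log^3T$. There are at most $\Sigma T^2$ points $R_k<T$, so the second gives at most
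$$8T\log^3(1+T^4)+8\Sigma T^2\int_0^{T^{-4}}\log^3\Big(1+\frac1y\Big)dy\le CT\log^3T.$$
For the third, note that
$$\int_0^Y\log^3\frac{y+v}{|y-v|}\,dy\le CY\qquad\text{for all }v,Y>0.$$
Indeed, by scaling we may take $v=1$, and the integrand is then locally integrable and bounded outside $[1/2,2]$. Take for $Y$ the length of $[R_k,R_{k+1}]\cap[0,T]$, apply Minkowski's inequality to the $L\le M(T)$ summands, and add over $k$. The third term gives at most $CM(T)^3T$.
\end{proof}

We will use twice the formula
\begin{equation}\label{trig}
\frac2\pi\int_0^{\pi/2}\log|A\cos^2\theta+B\sin^2\theta|\,d\theta
=2\log\frac{|\sqrt A+\sqrt B|}2,\qquad A>0,\ B\in\R,
\end{equation}
where $\sqrt B=i\sqrt{-B}$ if $B<0$. It follows from Jensen's formula. Indeed, the expression inside the modulus equals $(p+qe^{2i\theta})(p+qe^{-2i\theta})$, where $p,q=(\sqrt A\pm\sqrt B)/2$ and $|q|\le|p|$.

For $0<t<r$ let
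$$\omega_r(t)=\frac2\pi\,\frac{\sqrt{1+r^2}}{(1+t^2)\sqrt{r^2-t^2}}.$$
This is the harmonic measure of $[-r,r]$ seen from $i$, folded onto $(0,r)$. Define also
$$\kappa(u)=1\quad(0<u\le1),\qquad\kappa(u)=1-\sqrt{1-u^{-2}}\quad(u>1).$$

\begin{lemma}\label{green}
For every $r>0$ we have $\int_0^rt\,\omega_r(t)\,dt=\frac2\pi\log\big(r+\sqrt{1+r^2}\big)$ and
$$\frac2{r+2}\sum_{a\in Z}\kappa\Big(\frac{|a|}r\Big)
\le2\log|g(i)|-\int_0^r\log|g(t)g(-t)|\,\omega_r(t)\,dt.$$
\end{lemma}

\begin{proof}
Put $\rho=\sqrt{1+r^2}$ and substitute $\tan\theta=\rho t/\sqrt{r^2-t^2}$. Then
$$\omega_r(t)\,dt=\frac2\pi\,d\theta,\qquad
t=\frac{r\sin\theta}{\sqrt{1+r^2\cos^2\theta}},\qquad
1-\frac{t^2}{a^2}=\frac{\rho^2\cos^2\theta+(1-r^2/a^2)\sin^2\theta}{\rho^2\cos^2\theta+\sin^2\theta}.$$
The first assertion follows by direct integration. By \eqref{trig},
\begin{align*}
k(a)&:=\log(1+a^{-2})-\int_0^r\log\Big|1-\frac{t^2}{a^2}\Big|\,\omega_r(t)\,dt\\
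&\phantom{:}=\log(1+a^{-2})+2\log\frac{\rho+1}{\big|\rho+\sqrt{1-r^2/a^2}\big|}.
\end{align*}
If $|a|\le r$, the square of the last denominator is $r^2(1+a^{-2})$, so $k(a)=2\log((\rho+1)/r)$. If $|a|>r$, that denominator is $\rho+1-\kappa(|a|/r)$. In both cases
$$k(a)\ge2\log\frac{\rho+1}{\rho+1-\kappa(|a|/r)}\ge\frac{2\kappa(|a|/r)}{r+2}.$$
Now add over $a$ and use $g(z)g(-z)=\prod_{a\in Z}(1-z^2/a^2)$. The sum and the integral can be exchanged, because $\sum_{|a|>2r}\log|1-t^2/a^2|$ converges uniformly on $[0,r]$.
\end{proof}

\section{Lower bounds for the abscissa}

We now combine the two lemmas. Afterwards we turn to quotients, and to exponential expansions that are not assumed to come from residues.

\begin{theorem}\label{lower}
Let $g$ be given by \eqref{general}. Assume that the right series is bounded in short brackets at $x_+$ and that the left series is bounded in short brackets at $x_-$. Then $\beta<\infty$ and
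$$x_+-x_-\ge2\,\Phi(\alpha,\beta).$$
In the symmetric case, boundedness of the right series in short brackets at one point $x$ implies $\beta<\infty$ and $x\ge\Phi(\alpha,\beta)$. In particular, in that case $\sigma=\infty$ if $\beta=\infty$, and $\sigma\ge\Phi(\alpha,\beta)$ otherwise.
\end{theorem}

\begin{proof}
Apply Lemma \ref{axis} to $g(z)$ at $x_+$ and to $g(-z)$ at $-x_-$. Let $\Lambda$ be the sum of the two functions $\Lambda$ of that lemma, and $M$ the sum of the two functions $M$. Then $M(T)=o(T)$ and
$$-\log|g(t)g(-t)|\le(x_+-x_-)\,t+\Lambda(t),\qquad t>0.$$
Let $r\ge4$ and $2\le T\le r$. On $(T/2,T)$ we have $\omega_r(t)\le CT^{-2}(1-t/T)^{-1/2}$. H\"older's inequality with exponents $3$ and $3/2$ gives
\begin{equation}\label{dyadic}
\int_{T/2}^T\Lambda\,\omega_r\le C\,\frac{M(T)+\log T}{T}.
\end{equation}
The right side is bounded and tends to zero as $T\to\infty$. Moreover $\omega_r\le C$ on $(0,2)$. Adding \eqref{dyadic} over $T=r,r/2,r/4,\dots$, we get $\int_0^r\Lambda\,\omega_r=o(\log r)$.

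The function $|\kappa'|$ is a probability density on $(1,\infty)$, and
$$\sum_{a\in Z}\kappa(|a|/r)=2\int_1^\infty n(ru)\,|\kappa'(u)|\,du.$$
Thus Lemma \ref{green} yields
\begin{equation}\label{average}
\int_1^\infty\frac{n(ru)}{r\log r}\,|\kappa'(u)|\,du\le\frac{x_+-x_-}{2\pi}+o(1).
\end{equation}
Since $n(ru)\ge n(r)$, we deduce that $\beta<\infty$.

Let $r\to\infty$ along a sequence on which $n(r)/(r\log r)\to\beta$. For fixed $u>1$, the lower limit of $n(ru)/(r\log r)$ is at least $\beta$ by monotonicity, and at least $\alpha u$ by the definition of $\alpha$. By Fatou's lemma,
$$I:=\int_1^\infty\max(\beta,\alpha u)\,|\kappa'(u)|\,du\le\frac{x_+-x_-}{2\pi}.$$
If $\alpha=0$ then $I=\beta=\Phi(0,\beta)/\pi$. If $\alpha>0$ then $I=\beta+\alpha\int_{\beta/\alpha}^\infty\kappa$. Differentiation shows that
\begin{equation}\label{primitive}
\int_b^\infty\kappa(u)\,du=\sqrt{b^2-1}-b+\arcsin\frac1b,\qquad b\ge1,
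\end{equation}
so again $I=\Phi(\alpha,\beta)/\pi$. In the symmetric case take $x_\pm=\pm x$.
\end{proof}

\begin{remarks}\hspace{0pt}
\begin{enumerate}[\bf1)]
\item The integral $I$ shows that $\Phi$ increases in each variable. For fixed $\beta$ it goes from $\Phi(0,\beta)=\pi\beta$ to $\Phi(\beta,\beta)=\pi^2\beta/2$.
\item If the brackets have a bounded number of terms, the sum of the bounds \eqref{dyadic} is $O(1)$. So convergence of \eqref{series} at $x$ implies $n(r)\le\frac{|x|}\pi\,r\log r+O(r)$.
\item The order of \eqref{even} equals the exponent of convergence of its zeros. Hence $\beta=\infty$ whenever that order exceeds $1$.
\end{enumerate}
\end{remarks}

\subsection{Quotients of entire functions}

Let $g$ be given by \eqref{even}, and let $h(z)=\prod_n(1-z^2/b_n^2)$ with $a_n<b_n\le\infty$. As in \cite[Proposition 2.3]{FU}, $\varphi(t)=h(it)/g(it)$ is a characteristic function. Its series of residues is
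\begin{equation}\label{qseries}
\sum_{n=1}^\infty c_ne^{-a_n|x|},\qquad c_n=-\frac{h(a_n)}{g'(a_n)}.
\end{equation}
Let $n_h(r)$ be the number of $b_n\le r$.

\begin{theorem}\label{quotient}
If the terms of \eqref{qseries} are bounded at some $x\ge0$, then
$$-\log\varphi(t)\le\frac{2x}\pi\,t\log t+Ct\quad(t\ge2)
\qquad\text{and}\qquad
x\ge\frac{\pi^2}2\liminf_{r\to\infty}\frac{n(r)-n_h(r)}{r\log r}.$$
\end{theorem}

\begin{proof}
Put $F_N(z)=\prod_{n\le N}(1-z^2/b_n^2)/(1-z^2/a_n^2)$, and for $n\le N$ let $-c_{n,N}$ be its residue at $a_n$. Following \cite[inequality (12)]{FU}, observe that
$$c_n=c_{n,N}\prod_{j>N}\frac{1-a_n^2/b_j^2}{1-a_n^2/a_j^2},$$
so $|c_{n,N}|\le|c_n|\le Ce^{a_nx}$. Also $|F_N(z)|\le1$ when $\Re z^2\le0$, because this holds for each factor. The constants below do not depend on $N$.

In the sector $D=\{|\arg z|\le\pi/4\}$ consider $G_N(z)=F_N(z)e^{-xz}(1+z)^{-2}$. Its residues $\gamma_{n,N}$ satisfy $\sum_n|\gamma_{n,N}|\le C\sum_na_n^{-2}$. The function
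$$G_N(z)-\sum_{n\le N}\frac{\gamma_{n,N}}{z-a_n}$$
is holomorphic on $D$, tends to zero at infinity, and is bounded by $C$ on $\partial D$. By the maximum principle it is bounded by $C$ on $D$. Hence $|G_N(s+i)|\le C$ for $s\ge1$. Since $|F_N(s+i)|$ is even in $s$ and at most $1$ for $|s|\le1$,
$$|F_N(s+i)|\le C(1+s^2)e^{x|s|},\qquad s\in\R.$$
The rational function $F_N$ has only real zeros and poles, so $\log|F_N|$ is given by Poisson's formula in $\Im z>1$. For $y\ge1$ it follows that
\begin{align*}
\log F_N(2i)-\frac1y\log F_N(i+iy)
&=\frac1\pi\int_\R\log|F_N(s+i)|\Big(\frac1{s^2+1}-\frac1{s^2+y^2}\Big)ds\\
&\le\frac{2x}\pi\log y+C.
\end{align*}
Let $N\to\infty$ and take $y=t-1$ to get the first inequality. The second follows from it by Fatou's lemma, since $n\ge n_h$ and
$$-\log\varphi(t)=\sum_n\int_{a_n}^{b_n}\frac{2t^2\,dr}{r(r^2+t^2)}
=\int_0^\infty\frac{n(tu)-n_h(tu)}{u}\,\frac{2\,du}{1+u^2}.\qedhere$$
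\end{proof}

\begin{corollary}
Let $g$ have order greater than $1$. Suppose that $h$ has smaller order than $g$, or that $h(z)=g(\lambda z)$ with $0<\lambda<1$. Then \eqref{qseries} diverges at every point.
\end{corollary}

\begin{proof}
The maxima of $|g|$ and $|h|$ on $|z|=t$ are $g(it)$ and $h(it)$. Convergence at one point would give $\log g(it)\le\log h(it)+Ct\log t$ for $t\ge2$. In the first case this contradicts the assumption on the orders. In the second, iteration gives $\log g(it)=O(t\log t)$, which is also impossible.
\end{proof}

\begin{remark}
Some condition on $h$ is needed. If $a_n<b_n<a_{n+1}$ for all $n$, then every $c_{n,N}$ is positive. The partial fraction expansion of $F_N$, evaluated at $0$, gives $\sum_n2c_{n,N}/a_n\le1$. Thus $0<c_n\le a_n/2$, and \eqref{qseries} converges for all $x\ne0$, whatever the order of $g$.
\end{remark}

\subsection{Other exponential expansions}

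When \eqref{series} diverges, one might try other coefficients or other exponents. The next result excludes this for absolutely convergent expansions. Here repeated parameters are allowed, and $n(r)$ counts them with multiplicity.

\begin{proposition}\label{mixture}
Let $0<a_1\le a_2\le\cdots$ with $\sum a_n^{-2}<\infty$. Define $g$ by \eqref{even}, and let $f$ be the density with characteristic function $1/g(it)$. Suppose that, for some $x_0$ and some finite signed measure $\mu$ on $[0,\infty)$,
$$f(x)=\int e^{-s(x-x_0)}\,\mu(ds),\qquad x\ge x_0.$$
Then the $a_n$ are distinct and $\sigma\le x_0$. In particular $n(r)=O(r\log r)$.
\end{proposition}

\begin{proof}
For $-a_1<\Re z<0$, Fubini's theorem gives
$$\frac1{g(z)}=\int_{-\infty}^{x_0}e^{zx}f(x)\,dx+e^{zx_0}\int\frac{\mu(ds)}{s-z}.$$
The first integral is holomorphic in $\Re z>-a_1$, and the second is holomorphic off $[0,\infty)$. So the identity holds at $z=a_n+iy$ for $y>0$, and
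$$\limsup_{y\downarrow0}\frac y{|g(a_n+iy)|}\le\|\mu\|\,e^{a_nx_0},$$
where $\|\mu\|$ is the total variation. Hence $a_n$ is a simple zero and $1/|g'(a_n)|\le\|\mu\|e^{a_nx_0}$. The last assertion follows from Theorem \ref{lower}.
\end{proof}

\section{Construction of extremal sequences}

This section deals with the symmetric case. We first distribute the zeros continuously, with a density $m$ on $(0,\infty)$, and then discretize. The continuous analogue of $\log|g(x)|$ is
$$V[m](x)=\int_0^\infty\log\Big|1-\frac{x^2}{t^2}\Big|\,m(t)\,dt,\qquad x>0.$$
The classical integral $V[t^{\rho-1}](x)=\frac\pi\rho\,x^\rho\cot\frac{\pi\rho}2$, valid for $0<\rho<2$, and its derivative at $\rho=1$ give
\begin{equation}\label{mellin}
V[1](x)=0,\qquad V[\log t](x)=-\frac{\pi^2}2\,x.
\end{equation}

\begin{lemma}\label{discrete}
Let $m\ge0$ be bounded near $0$ and locally in $L^{3/2}$, with $\int_0^\infty m=\infty$ and $\int_1^\infty m(t)t^{-2}dt<\infty$. Put $\nu(r)=\int_0^rm$ and $a_n=\min\{r:\nu(r)=n\}$. Then $\{a_n\}$ is strictly increasing, $\sum a_n^{-2}<\infty$, $n(r)=\lfloor\nu(r)\rfloor$, and
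$$\sigma\le\limsup_{x\to\infty}\frac{-V[m](x)}x.$$
\end{lemma}

\begin{proof}
The function $\nu$ is continuous and non-decreasing, and $a_{n+1}^{-2}\le\int_{a_n}^{a_{n+1}}m(t)t^{-2}dt$. This proves the first three assertions.

Fix $n$. The function $\ell(t)=\log|1-a_n^2/t^2|$ decreases on $(0,a_n)$ and increases on $(a_n,\infty)$. Therefore
$$\ell(a_k)\ge\int_{a_k}^{a_{k+1}}\ell\,m\quad(k<n),\qquad
\ell(a_k)\ge\int_{a_{k-1}}^{a_k}\ell\,m\quad(k>n).$$
These intervals fill $(a_1,\infty)$. On $(0,a_1)$ we have $\ell(t)\le2\log(a_n/t)$. Hence
$$\log|g'(a_n)|=\log\frac2{a_n}+\sum_{k\ne n}\ell(a_k)\ge V[m](a_n)-3\log a_n-C.\qedhere$$
\end{proof}

The proof of Theorem \ref{lower} indicates what an extremal sequence should look like. After a radius $r$ where the upper density is reached, there should be no zeros up to $\beta r/\alpha$. We open such a gap by sweeping its mass onto $(0,r)$. The sweeping is the classical balayage onto an interval (see Saff and Totik \cite[Section II.4]{ST}); we verify directly what we need.

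\begin{lemma}\label{profile}
Let $0\le\alpha\le\beta<\infty$ with $\beta>0$, and put $c=2\Phi(\alpha,\beta)/\pi^2$. There is a function $p\ge0$ on $(0,\infty)$, locally in $L^{3/2}$, such that:
\begin{enumerate}[(a)]
\item $V[p]\ge0$;
\item $p\ge c$ on $(0,1)$, $p(t)=c+O(t^2)$ as $t\to0$, and $p(t)=\alpha$ for large $t$;
\item the mean $q(t)=\frac1t\int_0^tp$ satisfies $\alpha\le q\le\beta$, $q(1)=\beta$ and $\lim_{t\to\infty}q(t)=\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $1<s\le\infty$ put $\gamma_s=\sqrt{1-s^{-2}}$ and
$$\eta_s(t)=\frac2\pi\,\frac{\gamma_s}{(1-t^2/s^2)\sqrt{1-t^2}}\quad(0<t<1),\qquad\eta_s(t)=0\quad(t\ge1).$$
The substitution $\tan\theta=\gamma_st/\sqrt{1-t^2}$ gives
$$\eta_s(t)\,dt=\frac2\pi\,d\theta,\qquad
\frac{x^2}{t^2}-1=\frac{\gamma_s^2x^2\cos^2\theta+(x^2-1)\sin^2\theta}{\sin^2\theta}.$$
So $\eta_s$ is a probability density, and by \eqref{trig},
\begin{equation}\label{sweep}
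V[\eta_s](x)=2\log\big|\gamma_sx+\sqrt{x^2-1}\big|
\ge\log\big|\gamma_s^2x^2-(x^2-1)\big|=\log\Big|1-\frac{x^2}{s^2}\Big|.
\end{equation}
If $\alpha=0$, take $p=\beta\eta_\infty$. If $\alpha>0$, put $b=\beta/\alpha$ and take
$$p=\alpha\Big(1-\mathbf 1_{(1,b)}+\int_1^b\eta_s\,ds\Big).$$
We have $\eta_s(t)\le\gamma_s^{-1}(1-t^2)^{-1/2}$, and $\gamma_s^{-1}$ is integrable on $(1,b)$. Hence $p(t)\le C(1-t^2)^{-1/2}$ on $(0,1)$, and $p$ is locally in $L^{3/2}$. Property (a) follows from \eqref{mellin}, \eqref{sweep} and Fubini's theorem.

On $(0,1)$ the function $p$ is non-decreasing, and $p(t)=p(0+)+O(t^2)$ as $t\to0$. For $\alpha=0$ we have $p(0+)=2\beta/\pi=c$. For $\alpha>0$, since $\gamma_s=1-\kappa(s)$, formula \eqref{primitive} gives
$$p(0+)=\alpha+\frac{2\alpha}\pi\Big(\sqrt{b^2-1}+\arcsin\frac1b-\frac\pi2\Big)=c.$$
This proves (b). Finally $\int_0^1p=\beta$. Thus $q$ is non-decreasing on $(0,1]$, where it goes from $c\ge\alpha$ to $\beta$, and $q(t)=\max(\beta/t,\alpha)$ for $t\ge1$.
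\end{proof}

\begin{theorem}\label{extremal}
For all $0\le\alpha\le\beta<\infty$ there is a strictly increasing sequence $\{a_n\}$ of positive numbers, with lower and upper densities \eqref{dens} equal to $\alpha$ and $\beta$, for which $\sigma=\Phi(\alpha,\beta)$. For this sequence, \eqref{series} converges absolutely to the density whenever $|x|>\Phi(\alpha,\beta)$.
\end{theorem}

\begin{proof}
If $\beta=0$, take $g(z)=\cos z$. Otherwise let $c,p,q$ be as in Lemma \ref{profile}. Put $r_0=1$, and for $j\ge1$ put $r_j=e^{j!}$ and $\tau_j=\log(r_j/r_{j-1})$. We insert a copy of $p$ at each scale $r_j$ by defining
$$m(t)=c\log^+t+\sum_{i=1}^\infty\tau_i\big(p(t/r_i)-c\big).$$
By Lemma \ref{profile}(b), on each bounded interval a tail of this series converges uniformly. Also
\begin{equation}\label{summable}
\sum_i\tau_i\int_0^\infty|p(t/r_i)-c|\,\frac{dt}{t^2}
=\sum_i\frac{\tau_i}{r_i}\int_0^\infty|p(u)-c|\,\frac{du}{u^2}<\infty.
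\end{equation}

{\bf 1.} \emph{The function $m$ is non-negative.} For $t<1$ every term is non-negative. For $r_j\le t<r_{j+1}$ we use $\sum_{i\le j}\tau_i=\log r_j$ to write
$$m(t)=c\log\frac t{r_j}+\sum_{i\le j}\tau_i\,p(t/r_i)+\sum_{i>j}\tau_i\big(p(t/r_i)-c\big)\ge0.$$

{\bf 2.} \emph{The densities are $\alpha$ and $\beta$.} Let $\nu(t)=\int_0^tm$. For $r_j\le t<r_{j+1}$, termwise integration gives
$$\frac{\nu(t)}t=c\log\frac t{r_j}+\sum_{i\le j}\tau_i\,q(t/r_i)+\sum_{i>j}\tau_i\big(q(t/r_i)-c\big)+O(1).$$
We have $0\le q(u)-c\le Cu^2$ for $u\le1$. So the terms with $i\ge j+2$ add up to at most $C\sum_i\tau_ie^{-2\tau_i}<\infty$. In the term $i=j+1$, write $\tau_{j+1}=\log(t/r_j)+\log(1/u)$ with $u=t/r_{j+1}$, and note that $u^2\log(1/u)$ is bounded. Thus, uniformly in $j$,
$$\frac{\nu(t)}t=\sum_{i\le j}\tau_i\,q(t/r_i)+\log\frac t{r_j}\;q(t/r_{j+1})+O(1).$$
The coefficients of the values of $q$ are non-negative and add up to $\log t$. Hence all limit points of $\nu(t)/(t\log t)$ lie in $[\alpha,\beta]$. For $t=r_j$ and for $t=jr_j$ we have $\tau_j/\log t\to1$. Along these two sequences the limits are therefore $q(1)=\beta$ and $\lim_jq(j)=\alpha$.

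{\bf 3.} \emph{The abscissa is $\Phi(\alpha,\beta)$.} By \eqref{summable} and the first two steps, $m$ satisfies the hypotheses of Lemma \ref{discrete}. Let $\{a_n\}$ be the resulting sequence. We may compute $V[m](x)$ termwise, using the uniform convergence of the tail on $(0,2x)$ and \eqref{summable} on $(2x,\infty)$. Since $V[1]=0$ and $V[p]\ge0$, for $x\ge2$ we get
$$V[m](x)=c\,V[\log^+t](x)+\sum_i\tau_ir_i\,V[p](x/r_i)\ge c\,V[\log t](x)=-\frac{\pi^2c}2\,x.$$
Here we also used that $\log|1-x^2/t^2|>0$ for $t<1$. Lemma \ref{discrete} gives $\sigma\le\pi^2c/2=\Phi(\alpha,\beta)$, and Theorem \ref{lower} gives the opposite inequality.
\end{proof}

\subsection{Regular sequences}

When $\alpha=\beta$, no special construction is needed: sufficiently smooth sequences are extremal.

\begin{proposition}\label{regular}
Let $\nu$ be a $C^2$ function on a half-line $[t_0,\infty)$, with $\nu'>0$ and $t\nu''(t)\to c\in[0,\infty)$. If $\nu(a_n)=n$ for all large $n$, then $\alpha=\beta=c$ and $\sigma=\pi^2c/2$.
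\end{proposition}

\begin{proof}
Two integrations give $\nu(r)=(c+o(1))\,r\log r$. So $\alpha=\beta=c$, and $\sigma\ge\pi^2c/2$ by Theorem \ref{lower}.

Fix a large $n_0$. Let $m=n_0/a_{n_0}$ on $(0,a_{n_0})$ and $m=\nu'$ afterwards. The sequence that Lemma \ref{discrete} associates with $m$ differs from $\{a_n\}$ in finitely many terms. This multiplies $g$ by a rational function and does not change $\sigma$. We have $|m(xu)-m(x)|\le C(1+|\log u|)$, and $m(xu)-m(x)\to c\log u$ as $x\to\infty$. By \eqref{mellin} and dominated convergence,
$$\frac{V[m](x)}x=\int_0^\infty\log|1-u^{-2}|\,\big(m(xu)-m(x)\big)\,du\longrightarrow-\frac{\pi^2c}2.$$
Lemma \ref{discrete} completes the proof.
\end{proof}

\begin{corollary}
If \eqref{series} converges for all $x\ne0$, then $n(r)=o(r\log r)$. Conversely, given any function $\varepsilon(r)\to0$, there is a sequence with $n(r)\ge\varepsilon(r)\,r\log r$ for all large $r$ such that \eqref{series} converges absolutely to the density for all $x\ne0$.
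\end{corollary}

\begin{proof}
The first part follows from $\sigma\ge\pi\beta$. For the second, after replacing $\varepsilon$ by an eventual majorant, we may assume that it is positive, continuous and decreasing. Define $\nu$ on $[1,\infty)$ by $\nu(1)=0$ and $\nu'(t)=1+\int_1^t\varepsilon(s)\,ds/s$, and put $a_n=\nu^{-1}(n)$. Proposition \ref{regular} gives $\sigma=0$. Since $\nu'(t)\ge1+\varepsilon(r)\log t$ for $t\le r$,
$$n(r)\ge r-2+\varepsilon(r)(r\log r-r)\ge\varepsilon(r)\,r\log r$$
for large $r$.
\end{proof}

\section{Examples}

The first two examples show that the constants of Theorem \ref{quotient} and the restriction on the brackets cannot be improved. The third comes from the second Wiener chaos.

\subsection{A logarithmic scale}\label{logscale}

Let $\gamma>0$ and $A(y)=y/\log^\gamma y$, and suppose that $a_n=A(n)$ for large $n$. Then $n(r)\sim r\log^\gamma r$, and $g$ has order $1$ for every $\gamma$. At $t=A(y)$, the inverse function $\nu$ of $A$ satisfies
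$$t\nu''(t)=-\frac{A(y)A''(y)}{A'(y)^3}\sim\gamma\log^{\gamma-1}y.$$
By Proposition \ref{regular} and Theorem \ref{lower},
$$\sigma=0\quad(\gamma<1),\qquad\sigma=\frac{\pi^2}2\quad(\gamma=1),\qquad\sigma=\infty\quad(\gamma>1).$$
Take $\gamma=1$ and $h\equiv1$ in Theorem \ref{quotient}, and let $x$ decrease to $\pi^2/2$. We see that the constant $\pi^2/2$ of its second inequality cannot be increased. That inequality was deduced from the first, so the constant $2/\pi$ cannot be decreased.

\subsection{Longer brackets}

Fix $\varepsilon>0$. We construct a sequence with $\alpha=\beta=1$ whose series, in brackets of about $\varepsilon a_n$ terms, converges at points below $\Phi(1,1)=\pi^2/2$.

Start from the sequence of Section \ref{logscale} with $\gamma=1$, and let $N_{k+1}=N_k+\lceil\varepsilon a_{N_k}\rceil$. Then $N_{k+1}/N_k\to1$. Put $w_n=a_n^{-2}$, and let $\bar w_k$ be the mean of the $w_n$ over the bracket $N_k<n\le N_{k+1}$. In that bracket define
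$$\tilde a_n^{-2}=\tfrac12(w_n+\bar w_k),$$
and keep $\tilde a_n=a_n$ for $n\le N_1$. The new sequence is strictly increasing, and each bracket stays inside its former range. The counting function changes by $O(r)$, so both densities remain equal to $1$. Also $N_{k+1}-N_k\sim\varepsilon\tilde a_{N_k}$. Let $\tilde g$ be the new product.

Let $N=N_k$, and let $R$ and $\delta$ be the midpoint and the length of $(a_N,a_{N+1})$. The concavity of $\log|g(t)/((t-a_N)(t-a_{N+1}))|$ on this interval gives
$$|g(R)|\ge\frac\delta4\,|g'(a_N)g'(a_{N+1})|^{1/2}\ge\exp\Big(-\frac{\pi^2}2R-o(R)\Big),$$
because $\delta\sim1/\log N$.

For a concave function $\psi$, Jensen's inequality shows that replacing each $w_n$ by $\tilde a_n^{-2}$ does not decrease the sum of $\psi(w_n)$ over a bracket. We apply this to $\psi(w)=\log|1-R^2w|$ in all brackets except the $k$-th. In the $k$-th we apply it to $\psi(w)+(w-\bar w_k)^2/(2D^2)$, where $D=R^{-2}-w_{N_{k+1}}$; this function is still concave there. We obtain
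$$\log\frac{|\tilde g(R)|}{|g(R)|}\ge\frac3{8D^2}\sum_{N_k<n\le N_{k+1}}(w_n-\bar w_k)^2=(1+o(1))\,\frac{\varepsilon R}{32}.$$
The last equality holds because these $w_n$ are asymptotically equally spaced, so that their variance is $(1+o(1))D^2/12$. By Lemma \ref{remainder}(a), the bracketed right series of $\tilde g$ converges to the density for all $x>\pi^2/2-\varepsilon/32$.

\subsection{L\'evy area of fractional Brownian motion}

Let $B^1$ and $B^2$ be independent copies of a fractional Brownian motion $B$ on $[0,1]$ with Hurst parameter $H>1/4$. Write $\Delta_i$ for the increment over the $i$-th dyadic interval of length $2^{-l}$. By \cite[Theorem 3.10 and Section 3.3]{FU2}, the sums
$$\sum_{i,j}\operatorname{sgn}(j-i)\,\Delta_iB^1\,\Delta_jB^2$$
converge in $L^2$ as $l\to\infty$. Their limit $\mathcal A$ is the L\'evy area.

\begin{proposition}
Let $1/4<H<1/2$. The law of $\mathcal A$ is an infinite convolution of Laplace laws with parameters $a_n\le Cn^{2H}$. Its density has no representation as in Proposition \ref{mixture}. In particular, on no half-line $[x_0,\infty)$ is it the sum of an absolutely convergent series $\sum_kc_ke^{-s_kx}$ with $s_k\ge0$.
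\end{proposition}

\begin{proof}
Let $\mathcal H$ be the closed linear span of the variables $B_t$. For $\xi\in\mathcal H$, let $\xi^1$ and $\xi^2$ be its copies built from $B^1$ and $B^2$. The variable $\mathcal A$ lies in the closed span of the products $\xi^1\eta^2$. So
$\langle K\xi,\eta\rangle=\E[\mathcal A\,\xi^1\eta^2]$
defines an antisymmetric Hilbert--Schmidt operator $K$ on $\mathcal H$. Its normal form gives an orthonormal system $\{\xi_n,\eta_n\}$ and numbers $0<a_1\le a_2\le\cdots$ such that
$$\mathcal A=\sum_n\frac1{a_n}\big(\xi_n^1\eta_n^2-\eta_n^1\xi_n^2\big).$$
The non-zero singular values of $K$ are the numbers $1/a_n$, each taken twice. The variables in parentheses are independent and have characteristic function $(1+t^2)^{-1}$; compare \cite[Section 4]{FU2}. It remains to bound the singular values from below.

The spectral representation of $B$ reads
$$\E\Big|\sum_jy_jB_{t_j}\Big|^2=C_H\int_\R\Big|\sum_jy_j(e^{i\lambda t_j}-1)\Big|^2|\lambda|^{-1-2H}\,d\lambda.$$
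For a real $u\in C_c^\infty(0,1)$ we have $u(t)=\frac1{2\pi}\int(e^{i\lambda t}-1)\hat u(\lambda)\,d\lambda$. By the Cauchy--Schwarz inequality, $B_t\mapsto u(t)$ extends to a bounded linear functional on $\mathcal H$. So there is a unique $\xi_u\in\mathcal H$ with $\E[B_t\xi_u]=u(t)$ for all $t$, and
$$\|\xi_u\|^2\le C\int_\R|\hat u(\lambda)|^2|\lambda|^{1+2H}d\lambda\le C\,\|u\|_2^{1-2H}\|u'\|_2^{1+2H}.$$
The last step is H\"older's inequality. Passing to the limit in the dyadic sums, we also find that
$$\langle K\xi_u,\xi_v\rangle=\iint\operatorname{sgn}(t-s)\,u'(s)v'(t)\,ds\,dt=-2\int_0^1u'v.$$
Fix a non-zero real $\phi\in C_c^\infty(0,1)$. For $y\in\R^N$ take $u(t)=\sum_{j=0}^{N-1}y_j\phi(Nt-j)$ and $v=u'/N$. Then
$$\|\xi_u\|,\ \|\xi_v\|\le CN^H|y|,\qquad|\langle K\xi_u,\xi_v\rangle|=2\|\phi'\|_2^2\,|y|^2.$$
Hence $\|K\xi_u\|\ge C^{-1}N^{-2H}\|\xi_u\|$ on a subspace of dimension $N$. By the min-max principle, the $N$-th singular value of $K$ is at least $C^{-1}N^{-2H}$. Taking $N=2n$, we see that there are infinitely many $a_n$ and that $a_n\le Cn^{2H}$.

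Thus $n(r)\ge C^{-1}r^{1/(2H)}$ for large $r$. Since $1/(2H)>1$, this is incompatible with the conclusion of Proposition \ref{mixture}.
\end{proof}

\end{document}
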